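\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tv}{\boldsymbol{\theta}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\Lz}{\mathsf{L}_{\zv}}
\newcommand{\Rz}{\mathsf{R}_{\zv}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Div}[3]{\mathsf{D}_{#1}(#2\|#3)}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\PQ}{\triangle_{Q}(\M)}

\begin{document}

\title{An Elementary Solution to Empirical Risk Minimization with $f$-Divergence Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Daunas, Esnaola, Perlaza, and Poor that identifies the unique solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR). The proof uses the sign of the derivative of one scalar function, which falls until its argument reaches the claimed density and rises afterwards. This gives at once optimality, uniqueness, and the finiteness on which uniqueness depends. Pointwise minimization is classical, and the gain over the closest earlier proof is the removal of its separate finiteness step. The same observation yields: $i)$ the existence of the normalization constant whenever there is a solution with finite value and positive density; and $ii)$ the equivalence of two regularizers under a transformation of the empirical risk, with the sign of the transformation corrected and its additive constant determined.
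\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) ranks models by their average loss on a training dataset. When the model is drawn at random, the object to be chosen is a probability measure, and overfitting can be limited by penalizing its $f$-divergence \cite{csiszar1967} from a reference measure. The result is the ERM problem with $f$-divergence regularization (ERM-$f$DR).

The main theorem of Daunas, Esnaola, Perlaza, and Poor \cite[Theorem~1]{daunas2024} concerns a strictly convex and differentiable $f$. It states that if a certain function built from the inverse of the derivative of $f$ is a positive probability density, then this density is the unique solution. Its proof, given in \cite{daunasRR}, uses Gateaux derivatives and optimization in vector spaces. From it, the authors deduce that one divergence can be exchanged for another if the empirical risk is transformed \cite[Theorem~2]{daunas2024}. The theory is developed further in \cite{daunas2025} and \cite{daunas2026}, and similar equivalences appear in policy optimization \cite[Appendix~H.2]{zhang2026} and optimal transport \cite{nicaise2026}.

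Other routes to the solution are known. Alquier \cite{alquier2021} obtains it through convex conjugates under a growth condition. Csisz\'ar and Mat\'u\v{s} \cite{csiszar2012} treat general convex integral functionals by duality and Bregman distances, and Z\u{a}linescu \cite{zalinescu2017} justifies the formal use of Lagrange multipliers in entropy minimization. The closest work, and the simplest earlier proof known to the present author, is that of Westerhout and Nguyen \cite[Theorem~1]{westerhout2026}, which covers all convex $f$ and all real-valued losses. It minimizes the Lagrangian separately at each model, an idea that goes back at least to Everett \cite{everett1963}. Finiteness of the objective at the candidate is there either a hypothesis or the conclusion of an additional lemma \cite[Lemma~S2]{westerhout2026}, which requires a comparison probability measure with finite risk and finite divergence. The reference measure need not qualify, since the risk need not be integrable. Finiteness cannot be skipped, because uniqueness fails without it.

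The proof in this paper also minimizes pointwise, and no novelty is claimed for that step. Its simplifications are the following. Firstly, in contrast to \cite{daunasRR,alquier2021,csiszar2012}, it uses no derivative of a functional, no multiplier theorem, and no duality. Secondly, in contrast to \cite{westerhout2026}, it needs no comparison measure and no finiteness lemma under the hypotheses of \cite{daunas2024}: the scalar function being minimized has the same finite value at zero for every model, and this value bounds its minimum. This second saving is modest. It shortens the known method rather than replacing it, and in the extension to $f(0)=\infty$ the two arguments are essentially the same.

The complete proof of the main theorem is the paragraph that follows Theorem~\ref{ThSolution}. The later sections are not needed for it. They apply the same observation to the equivalence of regularizers.

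\section{Empirical Risk Minimization Problem}

Consider a set of models $\M\subseteq\reals^d$, a set of patterns $\mathcal{X}$, and a set of labels $\mathcal{Y}$. The model $\tv$ predicts the label $h(\tv,x)$ for the pattern $x$, and predictions are scored by a loss $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,\infty)$ that vanishes on the diagonal. A dataset $\zv=((x_1,y_1),\ldots,(x_n,y_n))$ determines the \emph{empirical risk}
\begin{equation}
\Lz(\tv)\triangleq\frac1n\sum_{i=1}^n\ell(h(\tv,x_i),y_i).
\end{equation}
In what follows, $\Lz$ may be any Borel function from $\M$ to $[0,\infty)$. Every such function is an empirical risk, as seen by taking $n=1$, $y_1=0$, and $\ell(y,y')=|y-y'|$, with $h(\cdot,x_1)$ equal to the given function.

\section{The ERM with $f$-Divergence Regularization}

\subsection{Preliminaries}

Fix a Borel probability measure $Q$ on $\M$, and let $\PQ$ be the set of probability measures $P\ll Q$. The \emph{density} of $P$ is its Radon-Nikodym derivative with respect to $Q$. The terms ``integrable'' and ``almost everywhere'' (a.e.) refer to $Q$.

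Throughout, $f:(0,\infty)\to\reals$ is strictly convex and differentiable, with $f(1)=0$. Its derivative $\dot f$ is then continuous and strictly increasing, and $\dot f^{-1}$ denotes the inverse, which maps the interval $\dot f((0,\infty))$ onto $(0,\infty)$. The values $f(0)$ and $\dot f(0)$ are defined as limits from the right. In \cite[Definition~2]{daunas2024}, the value $f(0)$ is real. The case $f(0)=\infty$ is also allowed here, because it occurs in two examples of that paper.

\begin{definition}[Expected Risk and $f$-Divergence]
For a measure $P\in\PQ$ with density $q$, let
\begin{equation}
\Rz(P)\triangleq\int\Lz\, q\diff Q,\qquad
\Div{f}{P}{Q}\triangleq\int f(q)\diff Q.
\end{equation}
\end{definition}

Since $\Lz\geq0$ and $f(q)\geq\dot f(1)(q-1)$, both integrands have integrable lower bounds and both integrals lie in $[0,\infty]$. In particular, they can be added under one integral sign.

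\subsection{Problem Formulation}

For a \emph{regularization factor} $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}
\label{EqProblem}
\min_{P\in\PQ}\J(P),\qquad
\J(P)\triangleq\Rz(P)+\lambda\Div{f}{P}{Q}.
\end{equation}

\subsection{Solution to the ERM-$f$DR}

The case $f(0)<\infty$ of the following theorem contains \cite[Theorem~1]{daunas2024}. There, positivity is required on the whole support of $Q$, which is a set of full measure.

\begin{theorem}
\label{ThSolution}
Suppose that for some $\beta\in\reals$, the function
\begin{equation}
\label{EqDensity}
p(\tv)\triangleq\dot f^{-1}\left(-\frac{\beta+\Lz(\tv)}{\lambda}\right)
\end{equation}
is defined and positive a.e., and that $\int p\diff Q=1$. Then, the measure $P^\star$ with density $p$ solves \eqref{EqProblem}. If $f(0)<\infty$, it is the unique solution and $\J(P^\star)$ is finite. If $f(0)=\infty$, the same holds unless $\J$ is identically infinite.
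\end{theorem}

\begin{IEEEproof}
By \eqref{EqDensity}, the function
\begin{equation}
\label{EqPhi}
\varphi_{\tv}(u)\triangleq(\beta+\Lz(\tv))\,u+\lambda f(u)
\end{equation}
has derivative $\lambda(\dot f(u)-\dot f(p(\tv)))$. Hence, it falls strictly on $[0,p(\tv)]$, starting from $\lambda f(0)$, and rises strictly afterwards. For every $P\in\PQ$ with density $q$, it follows that
\begin{IEEEeqnarray}{rCl}
\J(P)+\beta&=&\int\varphi_{\tv}(q(\tv))\diff Q(\tv)\nonumber\\
&\geq&\int\varphi_{\tv}(p(\tv))\diff Q(\tv)=\J(P^\star)+\beta,
\label{EqCompare}\IEEEeqnarraynumspace
\end{IEEEeqnarray}
where the equalities hold because $q$ and $p$ integrate to one. The last integral lies between $\beta$ and $\lambda f(0)$. If it is finite, the inequality is strict unless $q=p$ a.e. If it is infinite, then $f(0)=\infty$ and $\J(P)=\infty$ for all $P$.
\end{IEEEproof}

The positivity of $p$ gives \cite[Corollary~1]{daunas2024}.

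\begin{corollary}
Under the assumptions of Theorem~\ref{ThSolution}, the measures $P^\star$ and $Q$ have the same null sets.
\end{corollary}

\subsection{Examples}

Table~\ref{TabExamples} evaluates \eqref{EqDensity} for the six divergences considered in \cite{daunas2024}. Four of them have $f(0)<\infty$, so that uniqueness holds whenever $\beta$ exists, however heavy the tail of $\Lz$.

\begin{table}[t]
\caption{Optimal densities, with $s=(\beta+\Lz(\tv))/\lambda$}
\label{TabExamples}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llcl}
\toprule
Divergence & $f(u)$ & $f(0)$ & $p(\tv)$\\
\midrule
Kullback-Leibler & $u\log u$ & $0$ & $e^{-1-s}$\\
Reverse KL & $-\log u$ & $\infty$ & $1/s$\\
Jeffreys & $(u-1)\log u$ & $\infty$ & $1/W_0(e^{1+s})$\\
Hellinger & $(1-\sqrt u)^2$ & $1$ & $(1+s)^{-2}$\\
Jensen-Shannon & $u\log\frac{2u}{u+1}+\log\frac{2}{u+1}$ & $\log 2$ & $1/(2e^{s}-1)$\\
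$\chi^2$ & $(u-1)^2$ & $1$ & $1-s/2$\\
\bottomrule
\end{tabular}

\smallskip
$W_0$ is the Lambert function. In each row, $-s$ must lie in $\dot f((0,\infty))$.
\end{table}

The following example shows that the exception for $f(0)=\infty$ cannot be removed. It agrees with the criterion for the reverse relative entropy in \cite[Table~1]{westerhout2026}.

\begin{example}
Let $f(u)=-\log u$ and $\M=\{1,2,\ldots\}$, with $Q(\{k\})=2^{-k}$ and $\Lz(k)=\exp(2^k)$. Choose $\lambda$ such that $\lambda\sum_{k}2^{-k}\exp(-2^k)=1$. Theorem~\ref{ThSolution} applies with $\beta=0$ and $p(k)=\lambda\exp(-2^k)$, but
\begin{equation}
\Div{f}{P^\star}{Q}=\sum_{k\geq1}2^{-k}\left(2^k-\log\lambda\right)=\infty.
\end{equation}
By \eqref{EqCompare}, all measures in $\PQ$ have the same infinite objective.
\end{example}

\section{Analysis of the Normalization Constant}

Let $\mathcal{A}$ be the set of factors $\lambda$ for which a constant $\beta$ as in Theorem~\ref{ThSolution} exists. This constant is unique, since $\dot f^{-1}$ is strictly increasing. Following \cite{daunas2024}, it is denoted by $N_{Q,\zv}(\lambda)$.

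The equivalence in \cite[Theorem~2]{daunas2024} assumes that \eqref{EqProblem} has a solution, while its formula involves $N_{Q,\zv}(\lambda)$ and thus presupposes $\lambda\in\mathcal{A}$. The following lemma relates the two conditions. It is a special case of the necessity part of \cite[Theorem~1]{westerhout2026}; see also \cite[Lemma~4.10]{csiszar2012}. It is proved here from the shape of the function in \eqref{EqPhi}.

\begin{lemma}
\label{LemConverse}
Let $r$ be the density of a solution to \eqref{EqProblem} with finite objective. Then, there exists a $\beta\in\reals$ such that
\begin{equation}
\beta+\Lz+\lambda\dot f(r)\geq0\quad\text{a.e.},
\end{equation}
with equality a.e.\ on $\{r>0\}$. In particular, $\lambda\in\mathcal{A}$ if $r>0$ a.e., which is always the case when $\dot f(0)=-\infty$.
\end{lemma}

\begin{IEEEproof}
Let $m\triangleq\Lz+\lambda\dot f(r)$. Suppose that for some $t\in\reals$, both of the sets
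\begin{equation}
\mathcal{U}\triangleq\{m<-t\},\qquad
\mathcal{V}\triangleq\{m>-t,\ r>0\}
\end{equation}
have positive measure. With $t$ in place of $\beta$, the function $\varphi_{\tv}$ in \eqref{EqPhi} falls strictly up to the point
\begin{equation}
p_t(\tv)\triangleq\sup\{u>0:t+\Lz(\tv)+\lambda\dot f(u)<0\}
\end{equation}
of $[0,\infty]$, where $\sup\emptyset=0$, and rises strictly beyond it. The function $p_t$ is measurable, being a monotone function of $\Lz$. By continuity of $\dot f$, it holds that $r<p_t$ on $\mathcal{U}$ and $r>p_t$ on $\mathcal{V}$.

Let $a\triangleq\min\{p_t-r,1\}$ on $\mathcal{U}$ and $b\triangleq r-p_t$ on $\mathcal{V}$, each being zero elsewhere. Their integrals $\bar a$ and $\bar b$ lie in $(0,1]$. Thus,
\begin{equation}
q\triangleq r+\bar b\,a-\bar a\,b
\end{equation}
is a probability density that lies between $r$ and $p_t$ and differs from $r$ on $\mathcal{U}\cup\mathcal{V}$. Hence, $\varphi_{\tv}(q(\tv))\leq\varphi_{\tv}(r(\tv))$, strictly so on $\mathcal{U}\cup\mathcal{V}$. The right-hand side is integrable, so integration contradicts the optimality of $r$.

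As no such $t$ exists, the essential supremum of $m$ on $\{r>0\}$ is at most the essential infimum of $m$ on $\M$. The set $\{r>0\}$ has positive measure and $m$ is finite on it, so the two are equal to the same real number $-\beta$.
\end{IEEEproof}

When the optimal density vanishes on a set of positive measure, $N_{Q,\zv}(\lambda)$ is undefined and the equivalence can fail.

\begin{example}
Let $Q$ be uniform on $\M=\{0,1\}$, with $\Lz(0)=0$, $\Lz(1)=8$, $\lambda=1$, and $f(u)=(u-1)^2$. If $P(\{1\})=w$, then $\J(P)=1+4w+4w^2$, so the solution is the point mass at zero. Under Kullback-Leibler regularization, every real-valued risk on $\M$ leads to a Gibbs measure, which charges both points. Thus, no real-valued transformation of the risk makes the two solutions agree.
\end{example}

\section{Equivalence of Regularizers via Transformation of the Empirical Risk}

Let $g$ satisfy the same standing assumptions as $f$. For $\lambda\in\mathcal{A}$ and $c\in\reals$, define
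\begin{equation}
\label{EqV}
v(t)\triangleq-\lambda\,\dot g\left(\dot f^{-1}\left(-\frac{N_{Q,\zv}(\lambda)+t}{\lambda}\right)\right)-c
\end{equation}
wherever the right-hand side exists, which includes $t=\Lz(\tv)$ for almost every $\tv$. Consider the problem
\begin{equation}
\label{EqProblemG}
\min_{P\in\PQ}\ \int v(\Lz(\tv))\diff P(\tv)+\lambda\Div{g}{P}{Q},
\end{equation}
in which the objective is $+\infty$ whenever the divergence is infinite. The transformed risk may be negative, so Theorem~\ref{ThSolution} does not apply as stated, but its proof does.

\begin{theorem}
\label{ThEquivalence}
Let $\lambda\in\mathcal{A}$, and let $p$ and $P^\star$ be as in Theorem~\ref{ThSolution}. Assume either that
\begin{itemize}
\item[$(a)$] $f(0)$ and $g(0)$ are finite and \eqref{EqV} defines $v$ on $[0,\infty)$, as in \cite[Theorem~2]{daunas2024}; or, more generally, that
\item[$(b)$] $\J(P^\star)<\infty$, and $g(p)$ and $p\,\dot g(p)$ are integrable.
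\end{itemize}
Then, for every $c$, the measure $P^\star$ is the unique solution to both \eqref{EqProblem} and \eqref{EqProblemG}, and $c$ is the normalization constant of \eqref{EqProblemG}. The two minimum values are equal if and only if
\begin{equation}
\label{EqC}
c=\lambda\int\big(g(p)-p\,\dot g(p)\big)\diff Q-\J(P^\star).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Assume $(b)$. Theorem~\ref{ThSolution} settles \eqref{EqProblem}. By \eqref{EqV}, it holds that $c+v(\Lz)=-\lambda\dot g(p)$, which is \eqref{EqDensity} with $g$, $v(\Lz)$, and $c$ in place of $f$, $\Lz$, and $\beta$. The function in \eqref{EqPhi} becomes
\begin{equation}
\psi_{\tv}(u)\triangleq\lambda\big(g(u)-u\,\dot g(p(\tv))\big).
\end{equation}
It again falls strictly up to $p(\tv)$ and rises strictly afterwards, and its minimum value is integrable by $(b)$. If $P$ has density $q$ and finite $g$-divergence, then $g(q)$ is integrable, so the objective in \eqref{EqProblemG} is well defined and equals $\int\psi_{\tv}(q(\tv))\diff Q(\tv)-c$. This is smallest exactly when $q=p$ a.e., and equating its value there with $\J(P^\star)$ gives \eqref{EqC}.

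It remains to check that $(a)$ implies $(b)$. Theorem~\ref{ThSolution} gives $\J(P^\star)<\infty$. Since $v(0)$ is defined, so is $K\triangleq\dot f^{-1}(-N_{Q,\zv}(\lambda)/\lambda)$, and $\Lz\geq0$ gives $p\leq K$. The function $g$ is continuous on $[0,K]$, and
\begin{equation}
g(p)-g(0)\leq p\,\dot g(p)\leq K\,|\dot g(K)|.
\end{equation}
Thus, both $g(p)$ and $p\,\dot g(p)$ are bounded.
\end{IEEEproof}

Theorem~\ref{ThEquivalence} amends the statement of \cite[Theorem~2]{daunas2024} in two places. Firstly, the transformation is printed there without the leading minus sign of \eqref{EqV}. For $g=f$, this would give $v(t)=-t$ up to a constant, and the proof and the final example in \cite{daunas2024} both use the sign adopted here. Secondly, the additive constant is specified there as the normalization constant of \eqref{EqProblemG}. Every $c$ meets that requirement and gives the same minimizer, whereas the asserted equality of minimum values holds only for the choice in \eqref{EqC}.

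\begin{example}
Let $f(u)=u\log u$ and $g(u)=(u-1)^2$, and put $Z\triangleq\int\exp(-\Lz/\lambda)\diff Q$. For every $\lambda>0$, it holds that $p=\exp(-\Lz/\lambda)/Z$, and $(a)$ is satisfied. Hence, the Gibbs measure is also the unique solution under $\chi^2$ regularization with the bounded risk $v(\Lz)$, where
\begin{equation}
v(t)=2\lambda\left(1-\frac{\exp(-t/\lambda)}{Z}\right)-c.
\end{equation}
\end{example}

\section{Conclusions}

The solution to the ERM-$f$DR problem has been obtained from one property of the scalar function in \eqref{EqPhi}: it falls from $\lambda f(0)$ until its argument reaches the claimed density, and then rises. The turning point gives optimality, the starting value gives finiteness, and strict monotonicity then gives uniqueness. The same property produces the normalization constant from a given solution. It also explains the equivalence of regularizers, since the transformation of the empirical risk leaves the turning point in place.

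\end{document}
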